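# A Deficiency Approach to Trend and Seasonal Adjustment of High-Dimensional Gaussian Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the cost of removing $K$ trend and seasonal regressors from a $p$-dimensional time series of length $T$. We ask how closely, in total variation, an adjusted series can reproduce the distribution of the unobserved irregular component. That component is a uniformly stable Gaussian vector autoregression of fixed order with any number of factors, and $2\le p\le T/2$, $1\le K\le T/2$. If the adjustment must subtract a fitted, possibly randomized, trend and seasonal component, the minimax error is of exact order $\min\{1,p\sqrt{K/T}\}$. If any transformation is allowed, the error lies between constant multiples of $\min\{1,pK/T\}$ and $p(K+\log T)/T$. The bounds hold for every set of regressors. Thus, provided that $K\ge\log T$ or $p=o(T/\log T)$, the residuals are asymptotically equivalent to the irregular component if and only if $pK=o(T)$. In contrast, the usual canonical correlation test, applied directly to the residuals of white noise, can report spurious factors once $K$ is of order $\sqrt T$.

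## 1 Introduction

Environmental and economic data commonly consist of many related time series, and factor models describe their dynamic dependence with few parameters. See Tiao and Tsay (1989) and Lam and Yao (2012), among others. Such data often have trend and seasonality as well. Gao and Tsay (2019) proposed a structural-factor model that handles both features. Each series is regressed on a time polynomial and trigonometric functions, and canonical correlation analysis (CCA) of the residuals is used to find the factors of the irregular component. Their theory for the factors has a fixed number $K$ of regressors and dimension $p=o(T^{1/2})$, where $T$ is the sample size.

In applications $K$ need not be small. The hourly PM$_{2.5}$ series that motivates their model has period 8760. Its daily cycle is the 365th harmonic, so a nested trigonometric model that includes this cycle has more than 730 regressors. Residuals from so large a regression do not behave like the irregular component. The dips that seasonal adjustment leaves in the spectrum were studied by Nerlove (1964) and Grether and Nerlove (1970). Wecker (1979) and McElroy (2012) designed filters to avoid them under a specified stochastic model for the components.

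This leads to the following question. When the dynamics are unknown, for which $(p,K,T)$ can the data be adjusted so that the result has nearly the same joint distribution as the irregular component? For such an adjustment, every test or estimator designed for a stationary series keeps its distribution, with no separate analysis of the regression step. The smallest attainable error is a deficiency in the sense of Le Cam (1964).

We answer the question for Gaussian vector autoregressive (VAR) components of fixed order that satisfy a uniform stability condition, with $2\le p\le T/2$ and $1\le K\le T/2$. Subtracting a fitted structural part can succeed if and only if $p^2K=o(T)$. A general adjustment can succeed if and only if $pK=o(T)$, provided that $K\ge\log T$ or $p=o(T/\log T)$. Neither threshold depends on what the regressors are. The second is the main result.

The closest earlier work concerns sample amplification, introduced by Axelrod et al. (2020). They showed, for a Gaussian mean, that it is easier to enlarge an independent sample if the original observations may be altered. Axelrod et al. (2024) proved that $n$ independent Gaussian vectors with unknown covariance can be enlarged by order $n/p$ observations, and by no more. This gives the threshold $pK\asymp T$ for white noise, whose residuals can be rotated into $T-K$ independent observations. That reduction fails as soon as there is one factor. Trigonometric regressors delete particular frequencies, and the residuals are neither exchangeable nor a shorter stationary sample. For dependent data, Golubev et al. (2010) and Butucea et al. (2024) established asymptotic equivalence results for univariate Gaussian series without regressors.

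Our construction spreads the $K$ deleted directions almost evenly over all frequencies and then hides them with random signs. The main new step is to show that this spreading is possible for an arbitrary subspace. We borrow from Golubev et al. (2010) the use of separated subsamples, of a linear correction based on a pilot estimator, and of a slightly longer periodic series. Randomizing Fourier phases is the surrogate-data device of Theiler et al. (1992).

Section 2 defines the problem and two adjustments. Section 3 states the results, Section 4 relates them to the data of Gao and Tsay (2019), and Section 5 concludes. The proofs are in the Appendix. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $*$ for conjugate transpose, and $\mathrm{TV}$ for total variation distance. The circular complex normal law is $CN(0,\Sigma)$, and $e_t$ is a coordinate vector. For a matrix function $h(z)=\sum_kh_kz^k$ on $|z|=1$, the block Toeplitz matrix is $\mathcal T(h)=\sum_kJ_k\otimes h_k$, where $J_k$ has entries $1\{t-u=k\}$ and its size is clear from the context. A matrix $A$ that acts on the time index of a stacked series is identified with $A\otimes I_p$.

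## 2 Methodology

### 2.1 The Setting

We observe the $p$-dimensional series
$$y_t=\Theta d_t+\eta_t,\qquad t=1,\dots,T,\tag{2.1}$$
where $\Theta\in\mathbb R^{p\times K}$ is unrestricted and $D=(d_1,\dots,d_T)^\top$ is any known matrix of rank $K$. Let $P$ be the orthogonal projection onto its column space and $Q=I-P$. Gao and Tsay (2019) use the $K=d_0+1+2k_0$ regressors
$$1,t,\dots,t^{d_0},\qquad\cos(2\pi jt/s),\ \sin(2\pi jt/s),\quad1\le j\le k_0.\tag{2.2}$$

The irregular component $\eta_t$ is stationary and Gaussian with mean zero. Its spectral density is $g(z)=\sum_kg_kz^k$, where $g_k=\mathrm{Cov}(\eta_{t+k},\eta_t)$. The leading example is their factor model
$$\eta_t=L\begin{pmatrix}f_t\\ \varepsilon_t\end{pmatrix},\qquad f_t=\sum_{i=1}^d\Phi_if_{t-i}+u_t,\tag{2.3}$$
in which $L$ is nonsingular, $f_t$ has dimension $r$, and $\varepsilon_t$ is standard white noise independent of the factors.

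Let $y$ and $\eta$ be the stacked series. An *adjustment* is a possibly randomized map from $y$ to a series $\tilde\eta$ of the same size. It is *subtractive* if $\tilde\eta_t=y_t-\tilde\Theta d_t$ for some randomized estimator $\tilde\Theta$, that is, if $Q\tilde\eta=Qy$. For a class $\mathcal C$ of spectral densities, define
$$\delta(D,\mathcal C)=\inf_{\text{adjustments}}\ \sup_{\Theta,\ g\in\mathcal C}\mathrm{TV}\{\mathrm{law}(\tilde\eta),\mathrm{law}(\eta)\}.$$
Define $\delta_{\rm sub}(D,\mathcal C)$ in the same way using only subtractive adjustments. The least squares residuals $Qy$ lie in a proper subspace, so their error is one.

### 2.2 Two Adjustments

Both adjustments use a pilot estimator of $g$. Let $X$ be an $n\times p$ stretch of data, and let $Q_n$ project off the regressors restricted to that stretch. Put $\hat\Gamma_k=n^{-1}X^\top Q_nJ_kQ_nX$ and $G_k(g)=E_g\hat\Gamma_k$. For a truncation lag $k_*$, the pilot $\hat g\in\mathcal C$ minimizes
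$$\max_{0\le k\le k_*}\big\|\hat\Gamma_0^{-1/2}\{\hat\Gamma_k-G_k(\hat g)\}\hat\Gamma_0^{-1/2}\big\|\tag{2.4}$$
to within $1/T$. To make it measurable, take the first such element of a countable dense subset of $\mathcal C$, and a fixed element if $\hat\Gamma_0$ is singular.

**Adjustment A.** Compute $\hat g$ from the whole sample. Draw $\tilde\eta$ from $N(0,\mathcal T(\hat g))$ conditionally on $Q\tilde\eta=Qy$.

The second adjustment is built from the following operation. Suppose that a complex series $x$ of length $N$ is known only modulo $\mathcal H\otimes\mathbb C^p$, where $\mathcal H\subset\mathbb C^N$ is a subspace. Let $z_1,\dots,z_N$ be the $N$th roots of a number $\zeta$ of modulus one. Lemma 3 in the Appendix constructs, from $\mathcal H$ and $\zeta$ alone, an orthonormal basis $v_1,\dots,v_N$ and an orthogonal projection $W$ whose range contains $\mathcal H$. Put $W^\perp=I-W$. Work in the coordinates obtained by multiplying the series by $\hat g_0^{-1/2}$, and set
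$$Z(z_j)=\sigma_j\,\hat g(z_j)^{1/2}(v_j^*\otimes I_p)\,\hat H^{-1/2}(W^\perp x+W\xi),\qquad\hat H=W^\perp\mathcal T(\hat g)W^\perp+W.\tag{2.5}$$
Here $\xi\sim CN(0,I)$ and the uniform signs $\sigma_j$ are generated independently. The $Z(z_j)$ are then returned to the original coordinates. They serve as Fourier coefficients of the adjusted series.

**Adjustment B.** For a gap length $\ell$, let $n=\lfloor T/4\rfloor-\ell$ and $N=\lceil T/4\rceil+\ell$.

1. Cut out four stretches $y^{(1)},\dots,y^{(4)}$ of length $n$, separated by $\ell$ dates. Form $x^{(1)}=(y^{(1)}+iy^{(2)})/\sqrt2$ and $x^{(2)}=(y^{(3)}+iy^{(4)})/\sqrt2$, and pad them with zeros to length $N$. For each, let $\mathcal H$ be spanned by its $2K$ restricted regressors and $e_{n+1},\dots,e_N$.
2. Compute a pilot from $y^{(3)}$. Apply (2.5) to $x^{(1)}$ with $\zeta=e^{i\pi/4}$.
3. Compute a new pilot, with $Q_n=I$, from the series $(2/N)^{1/2}\mathrm{Re}\sum_jz_j^{-t}Z(z_j)$, $1\le t\le n$. Apply (2.5) to $x^{(2)}$ with $\zeta=e^{3i\pi/4}$.
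4. Put $Z(\bar z)=\overline{Z(z)}$. This defines $Z$ at all $4N$ roots of $z^{4N}=-1$. Return
$$\tilde\eta_t=(4N)^{-1/2}\sum_{z^{4N}=-1}z^{-t}Z(z),\qquad t=1,\dots,T.$$

Neither adjustment is affected by $\Theta$, so both use the data only through the residuals $Qy$.

## 3 Theoretical Properties

We first record what happens when the residuals are used directly. Let $\hat\lambda_1^2\ge\dots\ge\hat\lambda_p^2$ be the squared sample canonical correlations between the residuals and their first $m$ lags. Gao and Tsay (2019) compare
$$S_T(v)=-(T-m+1)\sum_{i=1}^v\log(1-\hat\lambda_{p-i+1}^2)$$
with $\chi^2_{v\{(m-1)p+v\}}$ for $v=1,2,\dots$ until the first rejection. The estimated number of factors $\hat r$ is $p$ minus the number of values accepted.

**Proposition 1.** *Let $\eta_t$ be nonsingular Gaussian white noise, and use the regressors (2.2). Suppose that $p$, $m$ and $d_0$ are fixed, $s$ divides $T$, $k_0/s\to0$ and $K^2/T\to\kappa$. If $\kappa<\infty$, then $S_T(p)$ converges in law to a $\chi^2_{mp^2}$ variable with noncentrality $mp\kappa$. If $\kappa=\infty$, then $\Pr(\hat r=p)\to1$ at any fixed level, although $r=0$.*

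This is an elementary consequence of the bias of residual autocorrelations, familiar from Durbin and Watson (1950). The theorems below show how much of the damage can be repaired. Fix $M\ge1$, $0<\rho<1$ and an integer $d\ge0$.

**Assumption 1.** *For some nonsingular real matrix $L$, the function $\bar g=L^{-1}gL^{-\top}$ satisfies $\bar g(z)\ge M^{-1}I$ for $|z|=1$ and $\|\bar g_k\|\le M\rho^{|k|}$ for all $k$.*

**Assumption 2.** *The process $\eta_t$ is a VAR of order at most $d$.*

Assumption 1 is the uniform stability condition mentioned above. In Model (2.3) it holds whenever the spectral density of $f_t$ satisfies the two bounds, whatever $r$ and $L$ are, and Assumption 2 is automatic. Let $\mathcal G$ be the class satisfying Assumption 1 and $\mathcal G_d$ the class satisfying both assumptions. In particular, $\mathcal G_0$ consists of all nonsingular white noises.

We take $\ell=\lceil2\log T/\log(1/\rho)\rceil$. For Theorems 1 and 2 the pilot is computed over $\mathcal G_d$ with $k_*=d$. The positive constants $c$ and $C$ depend only on $(M,\rho,d)$.

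**Theorem 1.** *Let $2\le p\le T/2$, $1\le K\le T/2$ and $\mathcal G_0\subset\mathcal C\subset\mathcal G_d$. For every $D$ of rank $K$,*
$$c\min\{1,p\sqrt{K/T}\}\le\delta_{\rm sub}(D,\mathcal C)\le C\min\{1,p\sqrt{K/T}\}.$$

The upper bound comes from Adjustment A. For fixed $K$, the condition $p=o(T^{1/2})$ of Gao and Tsay (2019) is therefore exactly the condition under which subtraction can reproduce the law of the irregular component. The next theorem shows that other adjustments do much better.

**Theorem 2.** *Under the conditions of Theorem 1, for every $D$ of rank $K$,*
$$c\min\Big\{1,\frac{pK}T\Big\}\le\delta(D,\mathcal C)\le C\,\frac{p(K+\log T)}T.$$
*Moreover, $\delta(D,\mathcal C)\to1$ if $pK/T\to\infty$.*

The upper bound comes from Adjustment B. That adjustment is a randomized function of $Qy=Q\eta$, which is in turn a function of $\eta$. Hence the same bounds hold for the Le Cam distance between observing the residuals and observing $\eta$. This gives the following conclusion.

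**Corollary 1.** *Under the conditions of Theorem 1, $\delta(D,\mathcal C)\asymp\min\{1,pK/T\}$ whenever $K\ge\log T$. If $K\ge\log T$ or $p=o(T/\log T)$, the residuals and the irregular component are asymptotically equivalent experiments for $g\in\mathcal C$ if and only if $pK=o(T)$.*

In the range of equivalence, the joint law of $\hat r$, the estimated loading space and the fitted VAR coefficients is asymptotically the same whether they are computed from $\tilde\eta$ or from the unobserved $\eta$. This holds uniformly over $\mathcal C$, with no condition on factor strength or on gaps between canonical correlations. For fixed $p$, the permissible number of regressors rises from $o(\sqrt T)$ in Proposition 1 to $o(T)$.

Dropping the autoregressive assumption costs at most logarithmic factors. For the next result the pilot is computed over $\mathcal G$ with $k_*=\ell$.

**Theorem 3.** *Let $2\le p\le T/2$, $1\le K\le T/2$ and $\mathcal G_0\subset\mathcal C\subset\mathcal G$. For every $D$ of rank $K$, the lower bounds of Theorems 1 and 2 hold, and*
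$$\delta_{\rm sub}(D,\mathcal C)\le Cp\sqrt{K\log^7T/T},\qquad\delta(D,\mathcal C)\le C\,\frac{p(K+\log T)\log^7T}T.$$

**Remark 1.** (i) The lower bounds do not depend on allowing $r=0$. In Model (2.3) with a given $r\le p-2$, a known factor law and unknown $L$, they hold with $p-r$ in place of $p$. To see this, take $L$ block diagonal and simulate the factor coordinates.

(ii) If the orders in (2.2) are selected from the data, the errors of the adjustments increase by at most the probability of a wrong selection.

(iii) The columns of $D$ may be indicators of any $K$ dates. Theorem 2 then concerns missing observations. Taking the last $K$ dates gives sample amplification for a high-dimensional VAR path, at the same rate as for independent data when $K\ge\log T$.

## 4 An Illustration

The table evaluates the three quantities of Section 3 for the data in Gao and Tsay (2019). The first two rows use the orders that they selected. The last row is a hypothetical analysis of the hourly data, with a quadratic trend and all harmonics up to the daily cycle.

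| Data | $T$ | $p$ | $K$ | $K^2/T$ | $p^2K/T$ | $pK/T$ |
|---|---|---|---|---|---|---|
| Monthly portfolios | 1103 | 12 | 3 | 0.008 | 0.39 | 0.03 |
| Weekly PM$_{2.5}$ | about 520 | 15 | 9 | 0.16 | 3.9 | 0.26 |
| Hourly PM$_{2.5}$ | 87600 | 15 | 733 | 6.1 | 1.9 | 0.13 |

For the last row with $m=2$, the approximation in Proposition 1 has noncentrality about 184. The nominal $\chi^2_{450}$ law has standard deviation 30. The constants in Theorems 1 and 2 have not been evaluated, so the last two columns indicate only orders of magnitude.

## 5 Concluding Remark

For uniformly stable Gaussian VAR components of fixed order and $K\ge\log T$, removing $K$ regressors costs the same order in deficiency as losing $K$ independent observations. Subtraction alone does not attain this rate. The results have several limits. When $K=o(\log T)$ the bounds in Theorem 2 do not match, and we do not know whether the logarithm is necessary. Adjustment B reproduces the law of $\eta$ and not its path, so it serves inference about parameters but not the extraction of $f_t$ at a given date. We make no claim that (2.4) can be minimized efficiently, and the proofs use normality throughout.

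## Appendix: Proofs

We use Theorem 1.1 of Devroye et al. (2018). For positive definite $\Sigma_1$ and $\Sigma_2$, put $\omega=\min\{1,\|\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2}-I\|_F\}$. Then
$$\omega/100\le\mathrm{TV}\{N(0,\Sigma_1),N(0,\Sigma_2)\}\le3\omega/2.\tag{A.1}$$
Also, shifting $N(0,\Sigma)$ by $\mu$ changes it by at most $\|\Sigma^{-1/2}\mu\|$ in total variation.

The upper bounds for $\mathcal G_d$ and $\mathcal G$ are proved together. Put $\lambda_T=1$ in the first case and $\lambda_T=\log^7T$ in the second. Define the submultiplicative norm
$$\|h\|_\star=\sum_k(1+|k|)^2\|h_k\|.$$
Call $g$ *regular* if $g\ge cI$ and $\|g_k\|\le C\rho^{|k|}$. Then $cI\le\mathcal T(g)\le CI$. Under Assumption 1, $M^{-1}LL^\top\le g_0\le MLL^\top$. Hence any $g\in\mathcal G$ with $cI\le g_0\le CI$ is regular.

### A.1 Proof of Proposition 1

By the invariance of CCA we may take $g=I$. Let $X$ be the $T\times p$ noise matrix, so that the residual autocovariances are $\hat\Gamma_k=T^{-1}X^\top QJ_kQX$. The matrix $QJ_kQ-J_k$ has trace $-\mathrm{tr}(PJ_k)$ and squared Frobenius norm $O(K)=o(T)$. Hence, for fixed $k\ge1$,
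$$\sqrt T\,\hat\Gamma_k=T^{-1/2}X^\top J_kX-T^{-1/2}\mathrm{tr}(PJ_k)I_p+o_p(1).$$
The entries of the first term, for $1\le k\le m$, converge jointly to independent standard normal variables.

Since $s$ divides $T$, the trigonometric regressors are orthogonal. Their projection differs from $P$ by a projection of rank $d_0+1$. Thus
$$\mathrm{tr}(PJ_k)=2(1-k/T)\sum_{j=1}^{k_0}\cos(2\pi jk/s)+O(1)=K\{1+o(1)\}+O(1).$$
The sample covariance matrices of the present and lagged vectors converge to identity matrices. If $\kappa<\infty$, it follows that $S_T(p)=T\sum_{k=1}^m\|\hat\Gamma_k\|_F^2+o_p(1)$, which has the stated limit. If $\kappa=\infty$, the smallest singular value of $\sqrt T\,\hat\Gamma_1$ diverges in probability, and so does $S_T(1)$. ∎

### A.2 The Pilot Estimator

With $L$ as in Assumption 1 for the true $g$, put
$$\gamma=\min\{1,\|L^{-1}(\hat g-g)L^{-\top}\|_\star\}.$$

**Lemma 1.** *Suppose that $T/5\le n\le T$, that $I-Q_n$ has rank at most $K$, and that $\lambda_TpK/T$ is below a sufficiently small constant. Then $E\gamma^2\le C\lambda_Tp/T$.*

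*Proof.* The class and the criterion (2.4) are invariant under a simultaneous linear change of coordinates. We may therefore take $L=I$.

First, any two regular members $g,g'$ of the class satisfy
$$\|g'-g\|_\star\le C(k_*+1)^3\max_{0\le k\le k_*}\|g_k'-g_k\|+C/T.\tag{A.2}$$
For $\mathcal G$ this follows by summing the geometric tail. For $\mathcal G_d$, regularity and the Yule–Walker equations show that the VAR coefficients and the inverse innovation covariance are bounded Lipschitz functions of $g_0,\dots,g_d$. So are the coefficients of the trigonometric polynomial $g^{-1}$, which has degree at most $d$. Now (A.2) follows from $g'-g=g'(g^{-1}-g'^{-1})g$.

Next, $G_k(g)=\sum_la_{kl}g_l$ with $a_{kl}=n^{-1}\mathrm{tr}(Q_nJ_kQ_nJ_{-l})$. The trace norm of $Q_nJ_kQ_n-J_k$ is at most $2K$, so
$$|a_{kl}-1\{k=l\}|\le(2K+k_*)/n.$$
By hypothesis $(k_*+1)^3(2K+k_*)/n$ is small. The resulting error can be absorbed into the left side of (A.2), which gives
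$$\|g'-g\|_\star\le C(k_*+1)^3\max_{k\le k_*}\|G_k(g')-G_k(g)\|+C/T.\tag{A.3}$$

Let $\alpha=\max_{k\le k_*}\|\hat\Gamma_k-G_k(g)\|$. For unit vectors $u,v$, the variable $nu^\top\hat\Gamma_kv$ is a quadratic form, with bounded operator norm, in at most $2n$ standard normal variables. Bernstein's inequality for weighted sums of $\chi_1^2$ variables and $1/4$-nets for $u$ and $v$ give
$$\Pr(\alpha>t)\le2(k_*+1)9^{2p}e^{-cnt^2},\qquad0<t\le1.$$
Hence $E\min(\alpha^2,1)\le C\{p+\log(k_*+1)\}/T$.

For every member $g'$ of the class, $G_0(g')$ lies between $cg_0'$ and $Cg_0'$. If $\alpha$ is below a small constant, then $cI\le\hat\Gamma_0\le CI$, and the definition of $\hat g$ gives
$$\max_{k\le k_*}\|G_k(\hat g)-G_k(g)\|\le C(\alpha+1/T).$$
In particular $\hat g$ is regular, and (A.3) applies. Since $\gamma\le1$ always, we obtain
$$E\gamma^2\le C(k_*+1)^6\{p+\log(k_*+1)\}/T\le C\lambda_Tp/T.\qquad∎$$

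### A.3 The Upper Bound for Subtractive Adjustments

We show that $\delta_{\rm sub}\le Cp\sqrt{\lambda_TK/T}$. We may assume that $\lambda_Tp^2K/T$ is small and, by a change of coordinates, that $L=I$. The error of Adjustment A is the expected total variation distance between the true and fitted conditional laws given $Q\eta$.

Work on the event $\gamma\le c$, where $\hat g$ is regular. Put $\Omega=\mathcal T(g)^{-1}$, $\hat\Omega=\mathcal T(\hat g)^{-1}$ and $h=g-\hat g$. The two conditional laws are Gaussian on the same affine space of dimension $pK$. Their precisions $P\Omega P$ and $P\hat\Omega P$ are bounded above and below on the range of $P$, and they differ by at most $C\gamma$ in norm. By (A.1), this difference contributes at most $C\gamma\sqrt{pK}$.

The conditional means $\mu$ and $\hat\mu$ satisfy $Q\mu=Q\hat\mu$ and $P\Omega\mu=P\hat\Omega\hat\mu=0$. Therefore
$$\|\hat\mu-\mu\|\le C\|P(\hat\Omega-\Omega)\mu\|=C\|P\hat\Omega\,\mathcal T(h)\psi\|,\qquad\psi=\Omega\mu.$$
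The vector $\psi$ is centered Gaussian with covariance at most $CI$.

Let $f=\hat g^{-1}$. Its second derivative is bounded, so $\|f_l\|\le C(1+|l|)^{-2}$. We have
$$\hat\Omega=\mathcal T(f)+\hat\Omega\sum_{k,l}(J_{k+l}-J_kJ_l)\otimes\hat g_kf_l,\qquad\|J_{k+l}-J_kJ_l\|_F^2\le|k|.$$
It follows that $\|\hat\mu-\mu\|\le C\gamma\,\Xi$, where
$$\Xi=\sum_{j,l}\frac{\|PJ_lJ_j\psi\|+\sum_k\rho^{|k|}\|(J_{k+l}-J_kJ_l)J_j\psi\|}{(1+|j|)^2(1+|l|)^2}.$$
For a nonrandom $T\times T$ matrix $A$, $E\|A\psi\|^2\le Cp\|A\|_F^2$. Minkowski's inequality gives $E\Xi^2\le CpK$. By the Cauchy–Schwarz inequality and Lemma 1, the total error is at most
$$\Pr(\gamma>c)+C(pK\,E\gamma^2)^{1/2}\le Cp\sqrt{\lambda_TK/T}.\qquad∎$$

### A.4 Three Lemmas for Adjustment B

The first lemma says that random signs hide a covariance error that is spread thinly over many frequencies. Its proof uses the usual second-moment method for mixtures.

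**Lemma 2.** *Let $\Sigma=\mathrm{diag}(\Sigma_1,\dots,\Sigma_N)\ge I$ have Hermitian $p\times p$ blocks. Suppose that $-B\otimes I_p\le\Delta\le B\otimes I_p$, where $0\le B\le I_N/2$. Let $(X_1,\dots,X_N)\sim CN(0,\Sigma+\Delta)$, and let $\sigma_1,\dots,\sigma_N$ be independent uniform signs, independent of $X$. Then*
$$\mathrm{TV}\{\mathrm{law}(\sigma_1X_1,\dots,\sigma_NX_N),\,CN(0,\Sigma)\}\le4\beta,\qquad\beta^2=p\sum_jB_{jj}^2.$$

*Proof.* Assume that $\beta\le1/4$. Put $R=\Sigma^{-1/2}\Delta\Sigma^{-1/2}$, so that $\|R\|\le1/2$. The matrix $\Lambda=\mathrm{diag}(\sigma_j)\otimes I_p$ commutes with $\Sigma$.

For $\|R_1\|,\|R_2\|\le1/2$, the likelihood ratios of $CN(0,I+R_1)$ and $CN(0,I+R_2)$ with respect to $CN(0,I)$ have inner product $\det(I-R_1R_2)^{-1}$. The product of two independent sign vectors is again uniform. The chi-square divergence of the mixture therefore satisfies
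$$1+\chi^2=E\det\{I-(R\Lambda)^2\}^{-1}.$$

Write $\Delta=B^{1/2}YB^{1/2}$ with $\|Y\|\le1$. The eigenvalues $\theta_i$ of $R\Lambda$ have modulus at most $1/2$. They are also the eigenvalues of $Y\sum_j\sigma_jF_j$, where
$$F_j=B^{1/2}e_je_j^*B^{1/2}\otimes\Sigma_j^{-1},\qquad\|F_j\|_F^2\le pB_{jj}^2.$$
By Schur's inequality, $\sum_i|\theta_i|^2\le\|\sum_j\sigma_jF_j\|_F^2$. Hence
$$\det\{I-(R\Lambda)^2\}^{-1}\le\prod_i(1-|\theta_i|^2)^{-1}\le\exp(\sigma^\top A\sigma),$$
where $A_{ij}=2\,\mathrm{tr}(F_iF_j)$. The matrix $A$ is real and nonnegative definite, with $\mathrm{tr}A\le2\beta^2$. For a standard normal vector $\xi$,
$$Ee^{\sigma^\top A\sigma}=Ee^{\sqrt2\,\sigma^\top A^{1/2}\xi}\le Ee^{\xi^\top A\xi}\le(1-2\,\mathrm{tr}A)^{-1/2}\le1+4\beta^2.$$
The result follows from $\mathrm{TV}\le\sqrt{\chi^2}/2$. ∎

The next lemma spreads an arbitrary subspace. Averaging over a low-rank perturbation is in the spirit of spectral averaging (Simon and Wolff, 1986), but we need a second-moment bound for the spectral weights. For $|\zeta|=1$, let $S$ be the unitary matrix with $Se_t=e_{t+1}$ for $t<N$ and $Se_N=\zeta e_1$. Its eigenvalues $z_1,\dots,z_N$ are the $N$th roots of $\zeta$.

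**Lemma 3.** *Let $\mathcal H\subset\mathbb C^N$ have dimension at most $q$, where $q$ is an integer and $1\le q\le N/6$. There are an orthogonal projection $W$ whose range contains $\mathcal H$, a unitary $U$ with $UW^\perp=SW^\perp$, and an orthonormal basis $v_1,\dots,v_N$ such that, for $V=\sum_jz_jv_jv_j^*$,*
$$\|U-V\|\le Cq/N,\qquad\sum_j(v_j^*Wv_j)^2\le Cq^2/N.$$

*Proof.* Put $\tau=\lfloor(N-1)/(3q)\rfloor\ge cN/q$ and $t_i=1+i\tau$. Let $W$ project onto
$$\mathcal W=\mathcal H+\mathrm{span}\{e_{t_i}:0\le i\le3q\},$$
whose dimension $\nu$ lies between $3q+1$ and $4q+1$. Take $U=S(O\oplus I)$, where $O$ is Haar distributed on the unitary group of $\mathcal W$. Write $U=\sum_ju_jv_jv_j^*$, and order both the $u_j$ and the $z_j$ by their arguments in $[0,2\pi)$.

*Step 1: eigenvalues.* The number of eigenvalues of $U$ in an arc centered at $e^{i\phi}$ is the number of eigenvalues of the Hermitian part of $e^{-i\phi}U$ above a certain level. The same is true of $S$, and the two Hermitian parts differ by a matrix of rank at most $2\nu$. The counts in any arc thus differ by at most $2\nu$. Since the $z_j$ are equally spaced, $\max_j|u_j-z_j|\le Cq/N$ for every $O$.

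*Step 2: a contraction.* Fix $z$ with $|z|^2=1-1/N$, and partition $S$ according to $\mathcal W\oplus\mathcal W^\perp$. A Schur complement gives
$$\mathrm{tr}\{W(I-zU)^{-1}\}=\mathrm{tr}(I-FO)^{-1},\qquad F=zS_{11}+z^2S_{12}(I-zS_{22})^{-1}S_{21}.\tag{A.4}$$
For $w\in\mathcal W$ there is a unique $x\in\mathcal W^\perp$ such that $zS(w+x)-x\in\mathcal W$, and then $zS(w+x)=Fw+x$. Taking norms shows that $\|F\|\le|z|<1$.

For complex numbers $a_0,\dots,a_{3q-1}$, consider
$$w=\sum_ia_ie_{t_i},\qquad x=\sum_ia_i\sum_{k=1}^{\tau-1}z^ke_{t_i+k}.$$
They satisfy $zS(w+x)=z^\tau\sum_ia_ie_{t_{i+1}}+x$. The requirement $x\in\mathcal W^\perp$ imposes at most $q$ linear conditions on the $a_i$. Hence, on a subspace of dimension at least $2q$,
$$\|Fw\|^2=|z|^{2\tau}\|w\|^2\le(1-c/q)\|w\|^2.$$
Thus the positive matrix $I-F^*F$ has at least $2q$ eigenvalues that are at least $c/q$. If $w$ is uniform on the unit sphere of $\mathcal W$, then $1-\|Fw\|^2$ dominates $c/q$ times a $\mathrm{Beta}(2q,\nu-2q)$ variable. Consequently,
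$$E(1-\|Fw\|^2)^{-1}\le Cq\,\frac{\nu-1}{2q-1}\le Cq.\tag{A.5}$$

*Step 3: moments of traces.* We claim that
$$E|\mathrm{tr}(FO)^k|^2\le\nu\,E\|Fw\|^{2k},\qquad k\ge1.\tag{A.6}$$
As in Diaconis and Evans (2001), we use the classical expansion
$$\mathrm{tr}A^k=\sum_{b=0}^{\min(k,\nu)-1}(-1)^b\,\mathrm{tr}\,\pi_b(A),$$
where $\pi_b$ is the irreducible polynomial representation with highest weight $(k-b,1^b)$. Schur orthogonality gives
$$E|\mathrm{tr}(FO)^k|^2=\sum_b\frac{\mathrm{tr}\,\pi_b(F^*F)}{\dim\pi_b}.$$
Put $G=O^*F^*FO$. By Schur's lemma, $E\pi_b(G)$ is the $b$th summand times the identity. Evaluate it on the unit highest weight vector $e_1^{\otimes(k-b-1)}\otimes(e_1\wedge\dots\wedge e_{b+1})$, using an orthonormal basis of $\mathcal W$. The summand equals
$$E\big[G_{11}^{k-b-1}\det(G_{ij})_{i,j\le b+1}\big].$$
By the inequalities of Hadamard and Hölder, this is at most $EG_{11}^k=E\|Fw\|^{2k}$, which proves (A.6). The last comparison is also a special case of Sra (2016).

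*Step 4: the weights.* Traces of different powers of $FO$ are orthogonal, because $e^{i\phi}O$ has the same law as $O$. By (A.4)–(A.6),
$$E|\mathrm{tr}\{W(I-zU)^{-1}\}|^2\le\nu^2+\nu\,E(1-\|Fw\|^2)^{-1}\le Cq^2.$$
Put $w_j=v_j^*Wv_j\ge0$. The average of $|\mathrm{tr}\{W(I-zU)^{-1}\}|^2$ over the argument of $z$ is
$$\sum_{i,j}w_iw_j\,\mathrm{Re}\,\frac1{1-(1-1/N)u_i\bar u_j}\ge N\sum_jw_j^2,$$
since all terms are nonnegative. Thus $E\sum_jw_j^2\le Cq^2/N$, and some value of $O$ has the required property. ∎

**Lemma 4.** *Let $\mathcal H$ be as in Lemma 3, with $e_N\in\mathcal H$. Let $g,\hat g\in\mathcal G$ be nonrandom, with $\gamma$ below a sufficiently small constant. If $x\sim CN(0,\mathcal T(g))$, the law of the output of (2.5) is within $C\gamma q\sqrt{p/N}$ of $\bigotimes_jCN(0,g(z_j))$ in total variation.*

*Proof.* Since $\gamma$ is small, $cLL^\top\le\hat g_0\le CLL^\top$. In the coordinates used in (2.5), $g$ and $\hat g$ are therefore regular and $\|g-\hat g\|_\star\le C\gamma$. For a matrix function $h$, write
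$$h(V)=\sum_kV^k\otimes h_k=\sum_jv_jv_j^*\otimes h(z_j).$$
For $Np\times Np$ matrices define
$$\|X\|_W=\inf\Big\{\frac Nq\|X_0\|+\sum_{a,b}\|X_{ab}\|:\ X=X_0+\sum_{a,b\in\mathbb Z}V^aWX_{ab}WV^b\Big\},$$
where the sums are finite. This norm is invariant under adjoints. Multiplying decompositions, and using $N/q\ge1$, gives
$$\|h(V)X\|_W\le\|X\|_W\sum_k\|h_k\|,\qquad\|XYX'\|_W\le\|X\|_W\|Y\|\,\|X'\|_W.\tag{A.7}$$
The first bound also holds for $Xh(V)$.

*Step 1: Toeplitz matrices.* We show that
$$\|W^\perp\mathcal T(h)W^\perp-h(V)\|_W\le C\|h\|_\star.\tag{A.8}$$
We have $J_1=S(I-e_Ne_N^*)=UR$, where $R$ is a contraction. Since $e_N\in\mathcal H$ and $UW^\perp=SW^\perp$, it satisfies $R-I=W(R-I)W$. For $k\ge0$, Lemma 3 gives $\|J_k-(VR)^k\|\le Ckq/N$. Moreover,
$$W^\perp(VR)^kW^\perp=R_0VR_1\cdots VR_k,$$
where $R_0=R_k=W^\perp$ and the other $R_i$ equal $R$.

Write $R_i=I+E_i$, so that $E_i=WE_iW$ and $\|E_i\|\le2$. Expand the product, and group the terms by the first index $a$ and the last index $b$ at which an $E_i$ is chosen. Apart from $V^k$, there are at most $(k+1)^2$ groups. Each has the form $V^aWX_{ab}WV^{k-b}$ with $\|X_{ab}\|\le4$, because the factors between positions $a$ and $b$ sum back to a product of contractions. Hence
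$$\|W^\perp J_kW^\perp-V^k\|_W\le C(k+1)^2.$$
Taking adjoints for negative $k$ and summing proves (A.8).

*Step 2: the linear correction.* The spectra of $\hat H$ and of every $\hat g(z)$ lie in a fixed interval $[c,C]$. By (A.8), $Y=\hat H-\hat g(V)$ satisfies $\|Y\|_W\le C$. Fix a contour in the right half-plane that surrounds this interval. For $\omega$ on the contour, the function $\{\omega-\hat g(z)\}^{-1}$ has a bounded second derivative. Its Fourier coefficients therefore have norms at most $C(1+|k|)^{-2}$. With $A=\{\omega-\hat g(V)\}^{-1}$,
$$(\omega-\hat H)^{-1}-A=AYA+AY(\omega-\hat H)^{-1}YA,$$
and the right side has bounded $\|\cdot\|_W$ norm by (A.7).

Cauchy's formula now gives $\|\hat H^{-1/2}-\hat g(V)^{-1/2}\|_W\le C$. It also shows that the norms of the Fourier coefficients of $\hat g^{1/2}$ have a bounded sum. Thus
$$\hat g(V)^{1/2}\hat H^{-1/2}=I+F,\qquad\|F\|_W\le C.$$

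*Step 3: the covariance error.* Before the signs are applied, (2.5) lists the coordinates of $(I+F)(W^\perp x+W\xi)$ in the basis $v_j$. With $h=g-\hat g$, this vector has covariance
$$\hat g(V)+(I+F)W^\perp\mathcal T(h)W^\perp(I+F)^*=g(V)+\Delta.$$
By (A.7) and (A.8), $\|\Delta\|_W\le C\gamma$.

For any vector $u$,
$$|u^*V^aWX_{ab}WV^bu|\le\tfrac12\|X_{ab}\|\big(\|WV^{-a}u\|^2+\|WV^bu\|^2\big).$$
There is therefore a probability vector $(\alpha_a)$ such that
$$\pm\Delta\le C\gamma B\otimes I_p,\qquad B=\frac qNI+\sum_a\alpha_aV^aWV^{-a}.$$
Here $\|B\|\le2$ and $v_j^*Bv_j=q/N+v_j^*Wv_j$. Lemma 3 gives $\sum_j(v_j^*Bv_j)^2\le Cq^2/N$. In the basis $v_j$, the matrix $g(V)\ge cI$ is block diagonal with blocks $g(z_j)$. After a constant rescaling, Lemma 2 completes the proof. ∎

### A.5 The Upper Bound for General Adjustments

Put $q=2K+2\ell+1$. We show that $\delta\le C\lambda_Tpq/T$, and may assume that $\lambda_Tpq/T$ is small. Then $n\ge T/5$ and $q\le N/6$. Both subspaces $\mathcal H$ in Adjustment B contain $e_N$ and have dimension at most $q$. We may take $\Theta=0$.

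We use the following consequence of (A.1) three times. In coordinates with $L=I$, suppose that a covariance matrix of order at most $pT\le T^2$ is bounded below by $cI$. A change of norm at most $C\rho^\ell\le CT^{-2}$ alters the Gaussian law by at most $C/T$.

First, the covariance between the four stretches has norm at most $C\rho^\ell$. At a cost of $C/T$ we may treat them as independent. Each $W^\perp x^{(a)}$ then has the law required in Lemma 4, because $W^\perp$ annihilates the padded coordinates.

Condition on $x^{(2)}$, which determines the first pilot. By Lemmas 1 and 4, the expected error of Step 2 of the adjustment is at most
$$\Pr(\gamma>c)+Cq\sqrt{p/N}\,E\gamma\le C\lambda_Tpq/T.\tag{A.9}$$
At this cost we may replace the output of that step by independent $CN(0,g(z_j))$ vectors that are also independent of $x^{(2)}$.

After this replacement, the series used for the second pilot is Gaussian with covariance blocks
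$$\mathrm{Re}\sum_l\zeta^lg_{t-u+lN},\qquad\zeta=e^{i\pi/4}.$$
Since $|t-u|\le N-\ell$, the terms with $l\ne0$ form a matrix of norm at most $C\rho^\ell$. The series is thus within $C/T$ of a true stretch of $\eta_t$. Condition on the replaced vectors. Lemmas 1 and 4 show that the expected error of Step 3 is at most (A.9) plus $C/T$.

We may now suppose that all $2N$ vectors are independent with laws $CN(0,g(z))$. Since $g(\bar z)=\overline{g(z)}$, the output of Step 4 is real and Gaussian, with covariance blocks
$$\sum_l(-1)^lg_{t-u+4Nl}.$$
As $4N\ge T+\ell$, its law is within $C/T$ of that of $\eta$. Adding the errors proves the bound. Together with Section A.3, this establishes all the upper bounds in Theorems 1–3. ∎

### A.6 The Lower Bounds

It suffices to treat $\mathcal G_0$. As noted in Section 1, the threshold in Theorem 2 for this case is due to Axelrod et al. (2024). We give a direct comparison of Bayes risks that yields the stated rate and the limit one.

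*Reduction.* Let $n=T-K$ and $h=\lfloor p/2\rfloor$. Rotate the time index so that the last $K$ coordinates span the columns of $D$. The first $n$ rows of the data are independent copies of $\eta_t$, and the last $K$ rows have unrestricted means. Give these means independent $N(0,\omega)$ entries. For each fixed covariance of $\eta_t$, the distance between the law of the last $K$ rows and this prior tends to zero as $\omega\to\infty$, by (A.1). These rows can therefore be simulated.

Thus an adjustment with error at most $\delta'$ yields rules that turn $n$ independent observations into $T$, with error at most $\delta'+o(1)$. By dominated convergence the same bound holds on average under any proper prior on the covariance. A subtractive adjustment yields rules that keep the $n$ observations unchanged.

We use the submodel $\eta_t=(a_t^\top,b_t^\top)^\top$, where
$$a_t\sim N(0,I_h),\qquad b_t\mid a_t\sim N(Ba_t,I_h),\qquad B\in\mathbb R^{h\times h}.$$
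If $p$ is odd, the remaining coordinate is an independent standard normal variable. Denote this law by $P_B$, and put $A_n=\sum_{t\le n}a_ta_t^\top$. Under independent $N(0,\tau)$ priors on the entries of $B$, its rows are independent and Gaussian under the posterior, with precision $A_n+\tau^{-1}I$.

*Theorem 1.* Take $\tau=1/T$. The error of a rule that keeps the $n$ observations is the expected distance between $P_B^{\otimes K}$ and the conditional law of the $K$ rows that it supplies. By the triangle inequality, its average error is at least
$$\tfrac12E\,\mathrm{TV}(P_B^{\otimes K},P_{B'}^{\otimes K}),$$
where $B$ and $B'$ are conditionally independent draws from the posterior.

Since $E\|A_n\|\le CT$, we have $\|B-B'\|_F^2\ge ch^2/T$ with probability at least $c$. Apply the map $(a,b)\mapsto(a,b-Ba)$. The covariance under $P_B$ becomes the identity, and that under $P_{B'}$ has off-diagonal block $B'-B$. By (A.1),
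$$\mathrm{TV}(P_B^{\otimes K},P_{B'}^{\otimes K})\ge c\min\{1,\sqrt K\|B-B'\|_F\}.$$
This proves the lower bound in Theorem 1.

*Theorem 2.* Given $T$ observations and the least squares estimator $\hat B$, consider the ellipsoid
$$\{B:\mathrm{tr}[(B-\hat B)A_T(B-\hat B)^\top]\le e^x(\det A_T)^{1/h}\},$$
taken to be empty if $A_T$ is singular. Otherwise its volume depends only on $x$ and $h$. Its coverage probability is $\Pr(Y_T\le x)$, where
$$Y_k=\log\chi^2_{h^2}-h^{-1}\log\det A_k$$
and the two terms are independent. Computed from the adjusted data, it has average coverage at least $\Pr(Y_T\le x)-\delta'-o(1)$.

Among sets of the same volume, the centered posterior ellipsoid has the largest posterior probability. Any rule based on $n$ observations thus has average coverage at most
$$\Pr\{\chi^2_{h^2}\le e^x\det(A_n+\tau^{-1}I)^{1/h}\}.$$
Letting $\omega\to\infty$ and then $\tau\to\infty$ gives
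$$\delta\ge\sup_x\{\Pr(Y_T\le x)-\Pr(Y_n\le x)\}.$$

By Bartlett's decomposition, $\det A_k$ is distributed as a product of independent $\chi^2_{k-i}$ variables, $0\le i<h$. The beta–gamma identity then shows that $Y_n$ has the law of $Y_T+\Xi$, where
$$\Xi=-\frac1h\sum_{i=0}^{h-1}\log(1-\beta_i)\ge\frac1h\sum_{i=0}^{h-1}\beta_i,\qquad\beta_i\sim\mathrm{Beta}\Big(\frac K2,\frac{n-i}2\Big).$$
The $\beta_i$ are independent of each other and of $Y_T$. With $a=K/(2T)$, we obtain
$$\delta\ge\Pr(\Xi\ge a)\,\sup_x\Pr(x-a<Y_T\le x).\tag{A.10}$$

We have $K/T\le E\beta_i\le2K/T$ and $\mathrm{Var}(\beta_i)\le2(E\beta_i)^2/K$. The first factor in (A.10) is therefore at least $1/12$ by the Paley–Zygmund inequality, and at least $1-C/(hK)$ by Chebyshev's inequality.

Since $\mathrm{Var}(\log\chi_k^2)\le C/k$, we also have $\mathrm{Var}(Y_T)\le C/h^2$. So $Y_T$ lies in an interval of length $C/h$ with probability at least $1/2$. Covering that interval by intervals of length $a$ shows that the second factor is at least $c\min(1,ha)$. By Chebyshev's inequality it is also at least $1-C/(ha)^2$. Hence $\delta\ge c\min\{1,pK/T\}$, and $\delta\to1$ if $pK/T\to\infty$. This completes the proofs of Theorems 1–3. ∎

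## References

Axelrod, B., Garg, S., Han, Y., Sharan, V. and Valiant, G. (2024). On the statistical complexity of sample amplification. *Annals of Statistics* **52**. arXiv:2201.04315.

Axelrod, B., Garg, S., Sharan, V. and Valiant, G. (2020). Sample amplification: increasing dataset size even when learning is impossible. *Proceedings of the 37th International Conference on Machine Learning*.

Butucea, C., Meister, A. and Rohde, A. (2024). Asymptotic equivalence of locally stationary processes and bivariate Gaussian white noise. arXiv:2410.05751.

Devroye, L., Mehrabian, A. and Reddad, T. (2018). The total variation distance between high-dimensional Gaussians. arXiv:1810.08693.

Diaconis, P. and Evans, S. N. (2001). Linear functionals of eigenvalues of random matrices. *Transactions of the American Mathematical Society* **353**, 2615–2633.

Durbin, J. and Watson, G. S. (1950). Testing for serial correlation in least squares regression. I. *Biometrika* **37**, 409–428.

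Gao, Z. and Tsay, R. S. (2019). A structural-factor approach to modeling high-dimensional time series and space-time data. *Journal of Time Series Analysis* **40**, 343–362.

Golubev, G. K., Nussbaum, M. and Zhou, H. H. (2010). Asymptotic equivalence of spectral density estimation and Gaussian white noise. *Annals of Statistics* **38**, 181–214.

Grether, D. M. and Nerlove, M. (1970). Some properties of "optimal" seasonal adjustment. *Econometrica* **38**, 682–703.

Lam, C. and Yao, Q. (2012). Factor modeling for high-dimensional time series: inference for the number of factors. *Annals of Statistics* **40**, 694–726.

Le Cam, L. (1964). Sufficiency and approximate sufficiency. *Annals of Mathematical Statistics* **35**, 1419–1455.

McElroy, T. (2012). An alternative model-based seasonal adjustment that reduces residual seasonal autocorrelation. *Taiwan Economic Forecast and Policy* **43**, 33–70.

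Nerlove, M. (1964). Spectral analysis of seasonal adjustment procedures. *Econometrica* **32**, 241–286.

Simon, B. and Wolff, T. (1986). Singular continuous spectrum under rank one perturbations and localization for random Hamiltonians. *Communications on Pure and Applied Mathematics* **39**, 75–90.

Sra, S. (2016). On inequalities for normalized Schur functions. *European Journal of Combinatorics* **51**, 492–494.

Theiler, J., Eubank, S., Longtin, A., Galdrikian, B. and Farmer, J. D. (1992). Testing for nonlinearity in time series: the method of surrogate data. *Physica D* **58**, 77–94.

Tiao, G. C. and Tsay, R. S. (1989). Model specification in multivariate time series (with discussion). *Journal of the Royal Statistical Society, Series B* **51**, 157–213.

Wecker, W. E. (1979). A new approach to seasonal adjustment. *Proceedings of the American Statistical Association, Business and Economic Statistics Section*.
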